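# SYNTHETIC LEARNING FROM ONE RANDOM DATE: EXTREMES BEAT AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Learner of Viviano and Bradic has regret guarantees without stationarity. Its estimate of the treatment effect, a difference of average residuals, is justified only under stationarity and mixing. We ask how the residuals should be used when the adoption date is random and nothing else is. With $T$ dates, carry-over length $m$ and $p$ learners, let $L=\log\{T/[(m+1)(1+\log p)]\}$. If some learner has bounded residuals, the minimax error for a constant long-run effect is of order $L^{-3/2}$. This rate is attained by comparing extremes of the residuals, whereas no linear estimator has worst-case root mean squared error of smaller order than $L^{-1}$. More generally, we determine the minimax rate under an arbitrary bound on the tails of the residuals. A single confidence interval attains all these rates and has finite-sample coverage for every outcome sequence.

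Keywords: Synthetic Control, Carry-over Effects, Randomization Inference, Minimax Rates.

## 1. Introduction

We study a single unit, observed at dates $1,\dots,T$, that is treated after a date $T_0$ and remains treated. The effect settles at a value $a$ after $m$ periods. There are $p$ learners, each of which predicts the untreated outcome. Viviano and Bradic (2019) combine the learners into a prediction $\hat Y^0_t$ and estimate the effect by

$$\frac1{T-T_0-m}\sum_{t>T_0+m}(Y_t-\hat Y_t^0)-\frac1{T_0}\sum_{t\le T_0}(Y_t-\hat Y_t^0).\tag{1}$$

Their regret bound (Theorem 3.4) does not need stationarity. Their consistency result (Theorem 3.2) lets $T_0$ be random and independent of the outcomes, but it still needs stationarity and mixing. For (1), some such condition is unavoidable. If $m=0$ and the untreated residual is $t/T$, then (1) is off by $1/2$ at every $T_0<T$.

This raises a question. *If the date is the only source of randomness, how accurately can the effect be recovered, and are averages of residuals the right statistics?*

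We answer it for uniform $T_0$. The effective sample size is

$$L=\log\frac{T}{(m+1)(1+\log p)}.\tag{2}$$

Suppose that, for every $q$ above a fixed constant, some learner's residuals lie within $\beta(q)$ of a constant on all but a fraction $e^{-q}$ of the dates. We show that the minimax error is of order

$$\frac1L\,\inf_{q\le L}\frac{\beta(q)}{\sqrt q}.\tag{3}$$

This is $L^{-1}$ for Gaussian or heavier tails. It is smaller for lighter tails, and it equals $L^{-3/2}$ for bounded residuals.

Two observations explain the exponent $3/2$. First, the digits of $T_0$ are independent, and we turn them into $n\asymp L$ sequentially randomized experiments, one for each time scale. Pooling them divides the noise of one experiment by $\sqrt n$.

Second, that noise is the change in a summary of the residuals from one scale to the next. Averages over shrinking intervals form a martingale. Their *squared* changes have a bounded sum, so a typical change can be as large as $n^{-1/2}$. Maxima over shrinking intervals are monotone. Their *absolute* changes have a bounded sum, so a typical change is only $n^{-1}$.

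**1.1. Related work.** Inference for Synthetic Control at the rate $T^{-1/2}$ rests on stationarity and weak dependence (Viviano and Bradic, 2019; Chernozhukov et al., 2026). Design-based methods for time series avoid outcome models by randomizing the treatment repeatedly (Bojinov and Shephard, 2019; Liang and Recht, 2023). Randomization tests based on the adoption date appear in Shaikh and Toulis (2021) and in X. Chen (2026), who analyzes the mean contrast.

The setting closest to ours is that of J. Chen (2023), where outcomes are adversarial and timing is uniform. He shows that Synthetic Control has nearly the risk of the best weighted match. That risk vanishes only when the best match is nearly perfect, while our error vanishes even if every learner is poor.

The closest rates come from selective prediction. Drucker (2013) predicts the mean of an arbitrary bounded sequence over a randomly chosen future window with squared error $O(1/\log T)$, and Qiao and Valiant (2019) prove this optimal. If the start of the window is read as an adoption date, this estimates $a$ with error $(\log T)^{-1/2}$. Their lower bound does not apply here, because we need not predict a window mean and we see the treated series up to a constant. Classical harmonic analysis reaches $(\log T)^{-1}$: weight date $t$ by $1/(t-T_0)$, as in the jump formula of Lukács (1920), and use the $\ell^2$ bound for the Hilbert transform.

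We regard $(\log T)^{-1}$ as the baseline, and we show that linear methods stop there. To our knowledge the faster rates, their optimality in $T$, $m$, $p$ and the tails, and the adaptive interval are new.

Several ingredients are borrowed. Telescoping a concave summary across scales is the method of Drucker and of Qiao and Valiant (2019), and accounting for ranges across scales goes back to Schmidt (1972). Qiao and Valiant (2021) find a $\log\log p$ cost for $p$ experts in a different problem. We pool with the score of Huber (1964). We select a learner by a perturbed leader (Kalai and Vempala, 2005), analyzed like the noisy maximum of differential privacy (Dwork and Roth, 2014). Finally, the cube in our squared error $L^{-3}$ parallels the cube of the logarithm in Talagrand's (1994) small ball theorem for the Brownian sheet, which we do not use.

**1.2. Organization.** Section 2 constructs the interval. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplement.

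## 2. Methodology

**2.1. Potential Outcomes.** Let $y_t=Y_t(\mathbf 0)$ be the outcome that the unit would have if it were never treated. Let $g_{jt}$ be the prediction of learner $j$ at date $t$. For example, the learner may be trained before date 1 and evaluated on untreated controls. Its residual is $u_{jt}=y_t-g_{jt}$. We observe $T_0$, the outcomes $Y_t$ and all the predictions.

**Assumption 1.** The numbers $y_t$, $g_{jt}$ and $a$ are fixed and do not depend on $T_0$. We have $Y_t=y_t$ for $t\le T_0$ and $Y_t=y_t+a$ for $t>T_0+m$. The $m$ outcomes in between are arbitrary.

**Assumption 2.** $T_0$ is uniform on $\{1,\dots,T\}$.

Both assumptions hold throughout. The first covers the additive carry-over model in equation (2) of Viviano and Bradic (2019). Random outcomes that are independent of $T_0$ are handled by conditioning. If we only know that $\mathbb P(T_0=s)\le\Gamma/T$ for all $s$, then the failure probabilities and risks in our upper bounds grow by at most a factor $\Gamma$. Some randomness is necessary, since for a fixed $T_0$ a step in $y$ cannot be told apart from an effect.

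**2.2. From one date to many experiments.** Suppose $L\ge4$, and put

$$n=\lfloor L/4\rfloor,\qquad N=(m+1)7^n,\qquad K=\lfloor T/N\rfloor .$$

Since $7^n\le e^{L/2}$,

$$K\ge\tfrac12e^{L/2}(1+\log p),\qquad KN\ge T/2,\qquad \mathbb P(T_0>KN)\le e^{-L/2}.\tag{4}$$

Cut $\{1,\dots,KN\}$ into $K$ consecutive *segments* of length $N$. Cut each segment into seven equal consecutive *children*, numbered $0,\dots,6$, and repeat this to depth $n$. A date $s\le KN$ then lies in nested intervals $I_0(s)\supset\dots\supset I_n(s)$, where $I_0(s)$ is its segment. Its $k$th *digit* is the number of $I_k(s)$ among the children of $I_{k-1}(s)$. Given the segment of $T_0$, the digits of $T_0$ are independent and uniform.

A *summary* $\Phi(u;I)$ is a function of $(u_t)_{t\in I}$ that satisfies $\Phi(u+c;I)=\Phi(u;I)+c$ for every constant $c$. With $J_0,\dots,J_6$ the children of $I_{k-1}(s)$, define the contrast

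$$\delta_k(s;u)=2\Phi(u;J_3)-\Phi(u;J_0)-\Phi(u;J_6).$$

Let $\epsilon_k$ be $+1$ if the $k$th digit of $T_0$ is 1, $-1$ if it is 4, and $0$ otherwise. Every child is longer than $m$. So when $\epsilon_k=1$, the child $J_0$ is untreated and $J_3,J_6$ carry the full effect. When $\epsilon_k=-1$, the children $J_0,J_3$ are untreated and $J_6$ carries the full effect. Therefore, whenever $\epsilon_k\neq0$,

$$Z_k:=\epsilon_k\,\delta_k(T_0;Y-g_j)=a+\epsilon_k\,\delta_k(T_0;u_j).\tag{5}$$

The left side is observed. On the right, the contrast is determined by $I_{k-1}(T_0)$, and $\epsilon_k$ is symmetric given $I_{k-1}(T_0)$. Each $Z_k$ thus measures $a$ with conditionally symmetric noise, whatever the outcomes are.

**2.3. Which summary?** Let $\pi_I(h)$ be the fraction of dates $t\in I$ with $u_t>h$, and let $Q_I(x)=\inf\{h:\pi_I(h)\le x\}$. For $r\ge1$ we use an average of upper quantiles,

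$$\Phi_r(u;I)=\frac1r\int_r^{2r}Q_I(e^{-v})\,dv .$$

Larger values of $r$ look further into the tail. Once $r>\log|I|$, the summary is the maximum over $I$.

**2.4. Which learner?** Fix $\alpha\in(0,1/4)$ and put $\gamma=\alpha/16$. A *candidate* is a pair $i=(j,r)$ in $\{1,\dots,p\}\times\{1,\dots,n\}$, and candidates are listed in a fixed order.

The *score* $\lambda_{ib}$ of candidate $i$ on segment $b$ measures the size of its placebo contrasts, computed with $\Phi_r$. It is the smallest $x\ge0$ such that $|\delta_k(s;u_j)|>x$ for at most a fraction $\gamma$ of the pairs $(s,k)$ with $s$ in segment $b$ and $1\le k\le n$.

Suppose that $T_0$ lies in segment $b_0$. On each segment $b\notin\{b_0,b_0+1\}$, the observed series $Y-g_j$ differs from $u_j$ by a constant. Contrasts ignore constants, so $\lambda_{ib}$ is observed.

---

**Algorithm 1** Confidence interval from a random date

**Require:** outcomes, predictions, $T_0$, $m$, $\alpha$.

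1. If $T_0>KN$, return $\mathcal C=\mathbb R$. Otherwise let $b_0$ be the segment of $T_0$.
2. For each candidate draw $G_i$ independently, with $\mathbb P(G_i=\lfloor\gamma K\rfloor+l)=2^{-l}$ for $l\ge1$.
3. For each candidate find the $G_i$th largest of its scores on the segments $b\notin\{b_0,b_0+1\}$. Use 0 if there are too few scores.
4. Let $\kappa$ be the smallest of these values, and select the first candidate that attains it.
5. Compute the $Z_k$ of (5) for this candidate. With $\psi_\kappa(x)=x/\max\{|x|,2\kappa\}$ and $0/0=0$, put
$$S(\theta)=\sum_{k:\epsilon_k\ne0}\psi_\kappa(Z_k-\theta),\qquad z=\sqrt{2n\log(2/\alpha)}.$$

**return** $\mathcal C=\{\theta:|S(\theta)|\le z\}$.

---

Since $S$ is nonincreasing, $\mathcal C$ is an interval. As a point estimate we take its midpoint, or 0 if it is empty or unbounded. The algorithm needs no information about the scale or the tails of the residuals.

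## 3. Theoretical Analysis

The letters $c,C$ denote positive absolute constants. The constants $C_\alpha$ and $L_\alpha$ depend only on $\alpha$.

**3.1. Coverage and length.**

**Theorem 3.1.** *If $L\ge4$, then $\mathbb P(a\in\mathcal C)\ge1-\alpha$ for all outcomes and all learners.*

Define the *spread* of a sequence $u$ by

$$\beta_u(q)=\min\big\{x\ge0:\ \#\{t:|u_t-h|>x\}\le e^{-q}T\text{ for some }h\in\mathbb R\big\}.$$

Let $q_\alpha=4\log(85/\alpha)$. For a nondecreasing function $\beta$ and $L\ge q_\alpha$, put

$$\sigma(\beta)=\inf_{q_\alpha\le q\le L}\frac{\beta(q)}{\sqrt q}.$$

Up to a constant, $\sigma(\beta)$ is the standard deviation of the widest Gaussian whose tails fit under $\beta$ down to probability $e^{-L}$.

**Theorem 3.2.** *Let $L\ge L_\alpha$. For all outcomes and all learners, with probability at least $1-2\alpha$, the interval $\mathcal C$ contains $a$ and has length at most*

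$$\frac{C_\alpha}{L}\,\min_{j\le p}\sigma(\beta_{u_j}).$$

The benchmark is the best learner over the whole horizon, including the dates at which its residuals are counterfactual.

**3.2. Optimality.** Let $\beta:[q_\alpha,\infty)\to(0,\infty]$ be nondecreasing. Let $\mathcal P(\beta)$ consist of all outcomes, learners and effects that satisfy Assumption 1 and for which some learner $j$ has $\beta_{u_j}(q)\le\beta(q)$ for all $q\ge q_\alpha$.

**Theorem 3.3.** *Let $L\ge L_\alpha$ and $\sigma(\beta)<\infty$. For every estimator $\hat a$, possibly randomized and possibly depending on $\beta$,*

$$\sup_{\mathcal P(\beta)}\mathbb P\Big(|\hat a-a|>\frac{c\,\sigma(\beta)}{L}\Big)\ge\frac12 .$$

Theorems 3.2 and 3.3 establish (3), and they show that Algorithm 1 attains it for every $\beta$ at once. The table lists examples, up to constants depending on $\alpha$.

| Residuals of the best learner | $\beta(q)$ | Minimax error |
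|---|---|---|
| Bounded | $B$ | $BL^{-3/2}$ |
| Tails $\exp\{-(x/B)^\nu\}$, $\nu\ge2$ | $Bq^{1/\nu}$ | $BL^{-3/2+1/\nu}$ |
| Tails $(B/x)^{\nu}$, $\nu\ge1$ | $Be^{q/\nu}$ | $BL^{-1}\min\{\nu,L\}^{-1/2}$ |
| Bounded, except on a fraction $\varepsilon\le e^{-q_\alpha}$ of dates | $B$ for $q\le\log(1/\varepsilon)$, then $\infty$ | $BL^{-1}\min\{\log(1/\varepsilon),L\}^{-1/2}$ |

**Corollary.** *Fix $\beta\equiv B$ and let $T\to\infty$, with $m$ and $p$ allowed to vary. An estimator that is uniformly consistent over $\mathcal P(\beta)$ exists if and only if $(m+1)(1+\log p)=o(T)$.*

**3.3. Maxima against averages.** We now compare estimators by mean squared error, which requires only one learner. Let $p=1$, and let $\mathcal B$ be the class in which $|a|\le B$ and $|u_{1t}|\le B$ for all $t$.

Call an estimator *linear* if it is affine in $(Y_1,\dots,Y_T)$, with coefficients that may depend on $T_0$ and on the predictions. This includes (1) and every difference-in-differences whose time weights do not depend on the outcomes.

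Compute $Z_k$ with the summary $\Phi(u;I)=\max_{t\in I}u_t$, and let $\psi(x)=x/(1+|x|)$. Let $\hat a_{\max}$ be the root of

$$\sum_{k:\epsilon_k\ne0}\psi\big(n(Z_k-\theta)/B\big)=0,\tag{6}$$

projected onto $[-B,B]$. Set $\hat a_{\max}=0$ if $T_0>KN$ or if the sum is empty.

**Theorem 3.4.** *For $L$ larger than an absolute constant,*

$$\frac{cB^2}{L^3}\le\inf_{\hat a}\sup_{\mathcal B}\mathbb E(\hat a-a)^2\le\sup_{\mathcal B}\mathbb E(\hat a_{\max}-a)^2\le\frac{CB^2}{L^3},$$

*whereas*

$$\inf_{\hat a\ \mathrm{linear}}\ \sup_{\mathcal B}\mathbb E(\hat a-a)^2\ge\frac{cB^2}{L^2}.$$

## 4. Discussion

A random adoption date can replace stationarity and mixing, even with long carry-over and nearly exponentially many learners. In that setting the form of the best estimator changes: when the residuals have light tails, their extremes give a better worst-case rate than their averages.

The rates are logarithmic and our constants are large. The theorems describe what random timing alone can deliver, and we make no claim about performance at ordinary sample sizes. By Theorem 3.3, a polynomial rate requires assumptions beyond random timing and tail bounds.

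Some restriction on the effect path is also needed. Take $m=0$ and treated outcomes equal to zero. The untreated paths $y_t=0$ and $y_t=1\{t>T/2\}$ give the same data whenever $T_0\le T/2$, yet their average post-treatment effects differ by at least $1/2$.

We have not determined the exact constant in Theorem 3.4.

# Supplementary Materials

## Appendix A. Upper bounds

In this appendix we condition on $T_0\le KN$ unless stated otherwise. We write $I_k=I_k(T_0)$ and let $\mathcal F_k$ be the $\sigma$-field generated by $I_k$. We use the Azuma–Hoeffding inequality: a sum $S$ of $n$ martingale differences bounded by 1 satisfies $\mathbb P(|S|>x)\le2e^{-x^2/(2n)}$.

The count $n'=\#\{k:\epsilon_k\neq0\}$ is binomial with parameters $n$ and $2/7$. By Hoeffding's inequality,

$$\mathbb P(n'<n/4)\le e^{-n/392}.\tag{7}$$

### A.1 Auxiliary Lemmas.

The first lemma is the main estimate. It shows that looking further into the tail reduces the contrasts by a factor $\sqrt r$.

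**Lemma A.1.** *Let $u$ be any sequence, let $1\le r\le\min\{n,q/4\}$, and put $\beta=\beta_u(q)$. Let $\delta_k=\delta_k(T_0;u)$ be computed with $\Phi_r$. Then for every $A\ge1$,*

$$\frac1n\sum_{k=1}^n\mathbb P\Big(|\delta_k|>\frac{16A\beta}{\sqrt{rn}}\Big)\le\frac{84}A+14e^{-q/2}.$$

*Proof.* After subtracting a constant, we may assume that $|u_t|\le\beta$ except on at most $e^{-q}T$ dates. We call those dates outliers.

*Step 1: removing the outliers.* Suppose that at most a fraction $e^{-2r}$ of an interval $I$ consists of outliers. Then $\pi_I(\beta)\le e^{-2r}$. Also, for $h<-\beta$ we have $\pi_I(h)\ge1-e^{-2r}>e^{-r}$. Hence $Q_I(x)\in[-\beta,\beta]$ for $e^{-2r}\le x\le e^{-r}$. Quantiles commute with clipping, so clipping $u$ to $[-\beta,\beta]$ does not change $\Phi_r(u;I)$.

Clipping can therefore change $\delta_k$ only if the fraction of outliers in $I_{k-1}$ exceeds $e^{-2r}/7$. By (4), this fraction has mean at most $2e^{-q}$. Markov's inequality bounds the probability by $14e^{2r-q}\le14e^{-q/2}$.

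It remains to prove the bound $84/A$ when $|u_t|\le\beta$ for all $t$. The case $\beta=0$ is trivial, so let $\beta>0$.

*Step 2: one level set.* For fixed $h$, the sequence $\pi_{I_k}(h)$ is a martingale in $[0,1]$. Put

$$U(x)=\log(x+e^{-2r}),\qquad D_k(h)=U(\pi_{I_k}(h))-U(\pi_{I_{k-1}}(h)).$$

The martingale property gives $\mathbb E[e^{D_k(h)}\mid\mathcal F_{k-1}]=1$.

The function $\rho(x)=x^2/(1+|x|)$ is even and convex, and it satisfies $\rho(x)\le2(e^x-1-x)$. For $x\ge0$ this inequality is clear. For $x=-v<0$ it follows from $e^{-v}\ge(2-v)/(2+v)$. Therefore

$$\sum_{k=1}^n\mathbb E\rho(D_k(h))\le-2\sum_{k=1}^n\mathbb ED_k(h)\le2\{U(1)-U(0)\}\le6r.\tag{8}$$

*Step 3: integrating over levels.* We have $Q_I(x)>h$ if and only if $\pi_I(h)>x$. By Fubini's theorem,

$$\Phi_r(u;I)=-\beta+\frac1r\int_{-\beta}^\beta\varphi(\pi_I(h))\,dh,\qquad\varphi(x)=\min\{r,(2r+\log x)_+\}.$$

The derivative of $\varphi$ is $1/x$ on $(e^{-2r},e^{-r})$ and zero outside that interval, so $0\le\varphi'\le2U'$. Hence $\xi_k=\Phi_r(u;I_k)-\Phi_r(u;I_{k-1})$ satisfies

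$$\frac{r|\xi_k|}{4\beta}\le\frac1{2\beta}\int_{-\beta}^\beta|D_k(h)|\,dh .$$

Jensen's inequality and (8) now give $\sum_k\mathbb E\rho\big(r\xi_k/(4\beta)\big)\le6r$.

*Step 4: the contrasts.* Let $x=16A\beta/\sqrt{rn}$. If $|\delta_k|>x$, then some child $J$ of $I_{k-1}$ has $|\Phi_r(u;J)-\Phi_r(u;I_{k-1})|>x/4$. Given $\mathcal F_{k-1}$, this child equals $I_k$ with probability $1/7$. Thus

$$\sum_k\mathbb P(|\delta_k|>x)\le7\sum_k\mathbb P\Big(\frac{r|\xi_k|}{4\beta}>A\sqrt{r/n}\Big)\le\frac{42r}{\rho(A\sqrt{r/n})}\le\frac{84n}A .$$

The last step uses $\rho(A\sqrt{r/n})\ge Ar/(2n)$, which holds because $r\le n$ and $A\ge1$. □

The second lemma concerns steps 2–4 of Algorithm 1. Let $\hat\imath(b)$ and $\kappa(b)$ be their outputs when $b_0=b$. These depend only on $b$, on $G=(G_i)$ and on the fixed array $(\lambda_{ib})$.

**Lemma A.2.** *(i) If some candidate $i$ has $\lambda_{ib}>x\ge0$ for at most $\gamma K$ segments, then $\kappa(b)\le x$ for all $b$ and $G$.*

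*(ii) We have*

$$\frac1K\sum_{b=1}^K\mathbb P\big(\lambda_{\hat\imath(b)b}>\kappa(b)\big)\le4\gamma+\frac{4\{\log_2(pn)+3\}}K .$$

*Proof.* Let $v_i(l)$ be the $l$th largest of all $K$ scores of candidate $i$. Let $v_i^b(l)$ be the same quantity with segments $b$ and $b+1$ deleted. Both are 0 when there are too few scores. Then

$$v_i(l+2)\le v_i^b(l)\le v_i(l).\tag{9}$$

Part (i) follows, since $\kappa(b)\le v_i(\lfloor\gamma K\rfloor+1)\le x$.

For (ii), let $i^*$ be the first minimizer of $v_i(G_i)$. It does not depend on $b$. Suppose that a vector $G$ gives $\hat\imath(b)=i$ and has $G_i=l$. By (9), raising $G_i$ to $l+2$ produces a vector for which $i^*=i$. This operation is injective and divides the probability of the vector by 4. Hence

$$\mathbb P(\hat\imath(b)=i,\ G_i=l)\le4\,\mathbb P(i^*=i,\ G_i=l+2).$$

On the event on the left, $\lambda_{ib}>\kappa(b)$ implies $\lambda_{ib}>v_i(l+2)$. For given $i$ and $l$, this last inequality holds for at most $l+1$ values of $b$. Summing over $b$, $i$ and $l$, we obtain

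$$\sum_b\mathbb P\big(\lambda_{\hat\imath(b)b}>\kappa(b)\big)\le4\,\mathbb EG_{i^*}\le4\,\mathbb E\max_iG_i .$$

Finally,

$$\mathbb E\max_iG_i\le\gamma K+\sum_{l\ge0}\min\{1,pn2^{-l}\}\le\gamma K+\log_2(pn)+3.\qquad\square$$

### A.2 Proof of Theorem 3.1.

If $T_0>KN$, the interval is $\mathbb R$. Otherwise condition on $b_0$ and $G$. This fixes $\kappa$ and the selected candidate, whose contrasts we call $\delta_k$. The digits remain independent and uniform.

Since $\psi_\kappa$ is odd, (5) gives $S(a)=\sum_k\epsilon_k\psi_\kappa(\delta_k)$. Each $\delta_k$ is $\mathcal F_{k-1}$-measurable, so the terms are martingale differences bounded by 1. The Azuma–Hoeffding inequality yields $\mathbb P(|S(a)|>z)\le\alpha$. □

### A.3 Proof of Theorem 3.2.

*The size of $\kappa$.* Fix a learner $j$ and $q\in[q_\alpha,L]$. Take $r=\lfloor q/4\rfloor$, so that $q/8\le r\le n$, and take $A=168/\gamma^2$. The definition of $q_\alpha$ gives $14e^{-q/2}\le\gamma^2/2$. So the right side of Lemma A.1 is at most $\gamma^2$.

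By Markov's inequality, the score of $(j,r)$ exceeds $16A\beta_{u_j}(q)/\sqrt{rn}$ on at most $\gamma K$ segments. We apply Lemma A.2(i) and take the infimum over $j$ and $q$. This gives the deterministic bound

$$\kappa\le\frac{C}{\gamma^2\sqrt n}\,\min_j\sigma(\beta_{u_j}).\tag{10}$$

*A good event.* Let $\delta_k$ be the contrasts of the selected candidate. Condition on values of $b_0$ and $G$ for which $\lambda_{\hat\imath(b_0)b_0}\le\kappa$. By the definition of the score, $\#\{k:|\delta_k|>\kappa\}$ has conditional mean at most $\gamma n$. It therefore exceeds $n/8$ with probability at most $8\gamma$.

Let $E$ be the event that all of the following hold:

- $T_0\le KN$;
- $|S(a)|\le z$;
- at least $n/8$ indices satisfy both $\epsilon_k\ne0$ and $|\delta_k|\le\kappa$.

By (4), (7), Theorem 3.1 and Lemma A.2(ii), the unconditional probability that $E$ fails is at most

$$e^{-L/2}+\alpha+12\gamma+\frac{4\{\log_2(pn)+3\}}K+e^{-n/392}.$$

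Here $12\gamma=3\alpha/4$, and by (4) the fourth term tends to zero as $L\to\infty$, uniformly in $p$. So the total is at most $2\alpha$ for $L\ge L_\alpha$. We also take $L_\alpha$ large enough that $32z<n$.

*The length on $E$.* Suppose first that $\kappa>0$. The function $\psi_\kappa$ is nondecreasing and has slope $1/(2\kappa)$ on $[-2\kappa,2\kappa]$. For $0\le x\le\kappa$ it follows that

$$S(a)-S(a+x)\ge\frac{nx}{16\kappa},\qquad S(a-x)-S(a)\ge\frac{nx}{16\kappa}.$$

Since $S$ is monotone and $|S(a)|\le z$, every point of $\mathcal C$ is within $32\kappa z/n$ of $a$.

If $\kappa=0$, both differences are at least $n/8>2z$ for every $x>0$, so $\mathcal C=\{a\}$.

In both cases the length is at most $64\kappa\sqrt{2\log(2/\alpha)/n}$. The result follows from (10) and $n\ge L/8$. □

### A.4 Proof of the upper bound in Theorem 3.4.

Write $u=u_1$ and $M_k=\max_{I_k}u$. With $J_0,\dots,J_6$ the children of $I_{k-1}$, put

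$$\chi_k=\mathbb E[M_{k-1}-M_k\mid\mathcal F_{k-1}]=\frac17\sum_{i=0}^6\Big(M_{k-1}-\max_{J_i}u\Big).$$

All seven terms are nonnegative, so $|\delta_k|\le14\chi_k$. By telescoping, $\mathbb E[\sum_{l\ge k}\chi_l\mid\mathcal F_{k-1}]\le2B$.

For an integer $d\ge1$,

$$\Big(\sum_k\chi_k\Big)^d\le d!\sum_{k_1\le\dots\le k_d}\chi_{k_1}\cdots\chi_{k_d}.$$

We sum over the last index, condition on $\mathcal F_{k_{d-1}-1}$, and repeat. This shows that $V=\sum_k|\delta_k|$ satisfies $\mathbb EV^d\le d!\,(28B)^d$.

Substitute $\theta=a+Bx/n$ in the left side of (6), and call the resulting decreasing function $F(x)$. Then $F(0)=\sum_k\epsilon_k\psi(n\delta_k/B)$ is a sum of martingale differences bounded by 1. Hence $\mathbb EF(0)^{12}\le Cn^6$.

Suppose that $n'\ge n/4$ and $|x|\le1$. Since $\psi'(v)=(1+|v|)^{-2}$, Jensen's inequality gives

$$-F'(x)\ge\sum_{k:\epsilon_k\ne0}\Big(2+\frac{n|\delta_k|}B\Big)^{-2}\ge\frac n4\Big(2+\frac{4V}B\Big)^{-2}.$$

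Put $W=4n^{-1}|F(0)|(2+4V/B)^2$. If $n'\ge n/4$ and $W\le1$, the root of $F$ has absolute value at most $W$. By the Cauchy–Schwarz inequality, $\mathbb EW^6\le Cn^{-3}$. This gives both $\mathbb EW^2\le C/n$ and $\mathbb P(W>1)\le Cn^{-3}$.

Projection onto $[-B,B]$ cannot increase the error, and it caps the error at $2B$. Using (4) and (7), we conclude that, unconditionally,

$$\mathbb E(\hat a_{\max}-a)^2\le\frac{B^2}{n^2}\cdot\frac Cn+4B^2\big\{Cn^{-3}+e^{-n/392}+e^{-L/2}\big\}\le\frac{CB^2}{L^3}.\qquad\square$$

## Appendix B. Lower bounds

### B.1 Definitions.

We take $L$ larger than a suitable absolute constant and put

$$\mu=m+1,\qquad K'=1+\lfloor\log_3p\rfloor,\qquad H=\lfloor T/K'\rfloor,\qquad R=H/\mu .$$

Since $(1+\log p)/3\le K'\le1+\log p$, we have $e^L/2\le R\le3e^L$.

The effect is phased in linearly:

$$Y_t=y_t+a\,h_{T_0}(t),\qquad h_s(t)=\min\{1,(t-s)_+/\mu\}.$$

Call $T_0$ *regular* if $T_0=(i-1)H+s$ with $1\le i\le K'$ and $1\le s\le H-\mu$. This event has probability at least $(H-\mu)/(H+1)\ge0.9$.

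On $\{0,\dots,H\}$, let $f_0(t)=t/H$ and $f_k(t)=\sqrt2\sin(\pi kt/H)$ for $1\le k<H$. These functions form a basis of the functions that vanish at 0. Those with $k\ge1$ are orthonormal for the inner product $H^{-1}\sum_t$.

Let $w_0=1$ and $w_k^2=k^{-1}\min\{1,R/k\}$ for $k\ge1$. With independent standard normal variables $\zeta_k$, define

$$\omega=\sum_{k=0}^{H-1}w_k\zeta_kf_k,\qquad\Lambda=\sum_{k=0}^{H-1}w_k^2\le\log R+4\le2L .$$

### B.2 Auxiliary Lemmas.

**Lemma B.1.** *Let $1\le s\le H-\mu$ and $\eta>0$. Let $a\sim\mathcal N(0,\tau^2)$ be independent of $\omega$. Given $\eta\omega+ah_s$, the law of $a$ is Gaussian with variance at least $(\tau^{-2}+8L/\eta^2)^{-1}$.*

*Proof.* Write $h_s=\sum_kc_kf_k$. Evaluating at $H$ gives $c_0=1$.

The function $h_s-f_0$ vanishes at both endpoints. At interior points its second difference is $(1\{t=s\}-1\{t=s+\mu\})/\mu$. For $k\ge1$, the second difference of $f_k$ is $-4\sin^2(\pi k/(2H))f_k$. Summation by parts gives

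$$c_k=\frac{f_k(s+\mu)-f_k(s)}{4\mu H\sin^2(\pi k/(2H))}.$$

The numerator is at most $\sqrt2\min\{2,\pi k/R\}$ in absolute value, and $\sin(\pi k/(2H))\ge k/H$. Hence $|c_k|\le2w_k^2$ for all $k$.

Observing $\eta\omega+ah_s$ is equivalent to observing the variables $\zeta_k+ac_k/(\eta w_k)$. The posterior of $a$ is therefore Gaussian with precision

$$\tau^{-2}+\eta^{-2}\sum_kc_k^2/w_k^2\le\tau^{-2}+4\Lambda/\eta^2.\qquad\square$$

**Lemma B.2.** *For an absolute constant $C_1$, the following event $\mathcal G$ has probability at least $1/2$:*

$$|\omega(H)|\le C_1,\qquad\max_t|\omega(t)|\le C_1L,\qquad\frac1H\sum_{t=1}^H\exp\Big\{\frac{\omega(t)^2}{C_1L}\Big\}\le20 .$$

*Proof.* We have $\omega(H)=\zeta_0$ and $\operatorname{Var}\omega(t)\le2\Lambda\le4L$. For $C_1\ge16$, the average in the third condition has mean at most $\sqrt2$. So the first and third conditions each fail with probability at most $0.1$.

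For the second condition, put $x=|t-t'|/H$. Since $w_k^2\le R/k^2$ for $k\ge1$,

$$\mathbb E\{\omega(t)-\omega(t')\}^2\le x^2+2R\sum_{k\ge1}k^{-2}\min\{4,\pi^2k^2x^2\}\le CRx .$$

In the $L^2$ metric, the index set thus has diameter at most $4\sqrt L$ and covering numbers $\mathcal N(v)\le1+CR/v^2$.

Dudley's inequality (Vershynin, 2018, Section 8.1) states that a centered Gaussian process that vanishes at some index satisfies $\mathbb E\max|\omega|\le C\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(v)}\,dv$. Here the integral is at most $CL$. Markov's inequality completes the proof. □

### B.3 Proof of Theorem 3.3.

*The outcomes.* Let $\omega_1,\dots,\omega_{K'}$ be independent copies of $\omega$, each conditioned on $\mathcal G$. Put $\ell_i=\sum_{i'<i}\omega_{i'}(H)$. For a constant $\eta$ chosen below, set

$$y_{(i-1)H+t}=\eta\{\ell_i+\omega_i(t)\},\qquad1\le t\le H,\quad 1\le i\le K'.$$

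Keep $y$ constant after date $K'H$.

*The learners.* Consider the sequences that are constant on each of these $K'$ blocks, equal 0 on the first block, and move by $0$ or $\pm\eta C_1$ between consecutive blocks. Extend each by its last value after date $K'H$. There are $3^{K'-1}\le p$ such sequences. They are our learners, with repetitions if needed, and they are not random.

Since $|\omega_i(H)|\le C_1$, one learner equals $\eta C_1\lfloor\ell_i/C_1\rfloor$ on block $i$ for every $i$. Its residual $u$ is at most $\eta(|\omega_i(t)|+C_1)$ in absolute value on block $i$, and at most $2\eta C_1$ after date $K'H$.

By the definition of $\mathcal G$, we have $\max|u|\le\eta C_1(L+2)$. Moreover, $|u|$ exceeds $\eta\{2C_1+\sqrt{C_1L(q+3)}\}$ on at most a fraction $20e^{-q-3}\le e^{-q}$ of the dates. So for an absolute constant $C_2$,

$$\max|u|\le C_2\eta L,\qquad\beta_u(q)\le C_2\eta\sqrt{L\min\{q,L\}}\quad\text{for all }q\ge1.\tag{11}$$

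Take $\eta=\sigma(\beta)/(C_2\sqrt L)$. For $q\ge q_\alpha$ and $L\ge q_\alpha$,

$$\beta_u(q)\le\sigma(\beta)\sqrt{\min\{q,L\}}\le\beta(\min\{q,L\})\le\beta(q).$$

Every realization therefore lies in $\mathcal P(\beta)$.

*The effect.* Put $\tau^2=\eta^2/(8L)$. Independently of the outcomes, draw $a$ from $\mathcal N(0,\tau^2)$ conditioned on $|a|\le3\tau$.

Fix a regular date $T_0=(i-1)H+s$, and set $Y_0=0$. The increments of $Y$ outside block $i$ involve neither $a$ nor $\omega_i$. The increments inside block $i$ are those of $\eta\omega_i+ah_s$. After we condition on the other blocks and on any randomization, $\hat a$ is a function of $\eta\omega_i+ah_s$.

First omit the conditioning of $(a,\omega_i)$. By Lemma B.1 the posterior variance of $a$ is at least $\tau^2/2$, so its density is at most $1/(\sqrt\pi\,\tau)$. Hence $\mathbb P(|\hat a-a|\le\tau/8)\le1/(4\sqrt\pi)$.

The conditioning event has probability at least $0.49$. Restoring it therefore raises this bound to at most $0.3$. Averaging over $T_0$, we obtain

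$$\mathbb P(|\hat a-a|>\tau/8)\ge0.9\times0.7>\tfrac12 .$$

Since $\tau=\sigma(\beta)/(\sqrt8\,C_2L)$, the theorem follows. □

### B.4 Proof of the lower bounds in Theorem 3.4.

Here $p=1$, so $K'=1$ and $H=T$. We take the learner to be zero.

*All estimators.* Use the construction of B.3 with $\eta=B/(C_2L)$. Then (11) gives $\max|u|\le B$, and also $|a|\le3\tau\le B$. So the prior is supported on $\mathcal B$. The risk is at least $\frac12(\tau/8)^2\ge cB^2/L^3$.

*Linear estimators.* Draw an index $k$ with probability $w_k^2/\Lambda$. With independent fair signs, put $y=\pm Bf_k/\sqrt2$ and $a=\pm B$. This prior is supported on $\mathcal B$.

The pair $(y,a)$ has the same mean and covariance as $(\eta\omega,a')$, where $\eta^2=B^2/(2\Lambda)\ge B^2/(4L)$ and $a'\sim\mathcal N(0,B^2)$ is independent of $\omega$. At a fixed date, the mean squared error of an affine estimator depends only on these moments. At a regular date, Lemma B.1 therefore bounds it below by

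$$(B^{-2}+8L/\eta^2)^{-1}\ge\frac{B^2}{1+32L^2}.$$

Regular dates have probability at least $0.9$, which proves the claim. □

### B.5 Proof of the Corollary.

The stated condition is equivalent to $L\to\infty$. If it holds, apply Theorem 3.2 with $\alpha\to0$ slowly enough that $L\ge L_\alpha$ and $C_\alpha L^{-3/2}\to0$.

If it fails, then $L$ is bounded above along a subsequence. Fix $\alpha=1/8$. Lowering $m$ or $p$ by one passes to a subclass, since learners may be repeated, and it raises $L$ by at most $\log2$. Because $\log T\to\infty$, we can lower them until $L\ge L_\alpha$, while $L$ stays bounded. Theorem 3.3 then shows that, in the worst case, the error exceeds a fixed positive constant with probability at least $1/2$. □
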